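# Adaptive Observers of One-Sided Lipschitz Systems: Stiffness-Independent Bounds Under Work Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-sided Lipschitz observers estimate the state regardless of the stiffness of the nonlinearity, but the available bounds for parameter estimation use a two-sided Lipschitz constant. This paper determines which excitation makes that constant unnecessary. The plant is assumed to have bounded speed, a bounded Lipschitz regressor, and an observer dissipation inequality with Lipschitz-type dependence on time. The relevant signal is the work done by the regressor along the trajectory. If its Gramian has smallest eigenvalue $\sigma>0$, the Lipschitz constant in the history-stack residual bound can be replaced by a multiple of $1/\sigma$, without output matching. If the work is persistently exciting and the squared matching error is small relative to $\sigma$, the projected gradient observer is exponentially input-to-state stable, with constants independent of the stiffness. The powers of $\sigma$ in the rate and the ultimate bound are optimal. Conversely, without work excitation, a time-dependent monotone term that leaves the trajectory unchanged hides a parameter error below arbitrarily small noise. For time-invariant, exactly matched plants moving quasi-periodically on an embedded torus, a necessary and sufficient condition is also obtained.

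## I. Introduction

Parameter convergence in adaptive observers is classically tied to persistent excitation (PE) of the regressor. Morgan and Narendra [2] gave a necessary and sufficient condition for linear error systems, and nonlinear observers were treated in [3], [4]. The usual argument infers from a small state error that the regressor times the parameter error is small. This step needs a two-sided bound on the increment of the nonlinearity.

Integral concurrent learning [5] replaces PE with a finite stack of recorded regressions. When the stack is built from estimated states [6], [7], each regression has a residual proportional to the state error. The factor is again a two-sided Lipschitz or Jacobian bound.

One-sided Lipschitz (OSL) observers [8] were introduced to avoid such bounds, which are large for stiff systems. State observers and adaptive observers exist even for monotone set-valued nonlinearities [9], [10]. Taghavifar and Delgado Aguilar [1] recently combined an OSL design with a history stack. They add a Lipschitz constant $\ell_\phi$ for the sole purpose of bounding the stored residual, and their ultimate bound grows with it. This raises the question studied here: *is that constant necessary, and which excitation would replace it?*

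The answer depends on the work $\int\Phi^\top dx$ of the regressor $\Phi$. A stiff monotone term can act as an ideal constraint, which absorbs forces normal to the motion but cannot absorb forces that do work. Under the assumptions of Section II, the contributions are:

1. A residual bound for the stack of [1] that contains no $\ell_\phi$ and needs no output matching (Theorem 1).
2. Stiffness-independent convergence bounds under finite and persistent work excitation, when the matching error is small (Theorems 2 and 3). Their dependence on the excitation level is examined in Section VI.
3. The necessity of work excitation for uniformity over time-dependent monotone terms (Theorem 4), and the exact condition for time-invariant terms along quasi-periodic motions with exact matching (Theorem 5).

I know of no earlier characterization of parameter convergence that is uniform in the stiffness. Several ingredients have precedents. Power balances are used to identify robot parameters in [11]. Comparison of a solution with its time translate is standard for monotone evolution equations [12]. Here the translation varies with time and with the parameter error, and it takes the place of the cross term in strict Lyapunov functions such as those of [13]. The converse uses Kirszbraun's theorem [14] through Minty's transformation [15].

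## II. Problem Formulation

Consider, for $t\ge0$,

$$
\dot x=f(x,t)+\Phi(x,t)\theta+d(t),\qquad y=Cx+d_y(t), \tag{1}
$$

with $x\in\mathbb R^n$, $y\in\mathbb R^p$ and an unknown constant $\theta\in\mathbb R^q$. The known map $f$ is continuous and locally Lipschitz in the state, but no bound on its Lipschitz constant is used. The model of [1] has $f(x,t)=Ax+Bu(t)+\phi(x,u(t))$ and no measurement noise $d_y$.

**Assumption 1.** The parameter lies in $\Omega=\{\vartheta:\|\vartheta\|\le\bar\theta\}$. The perturbations are measurable, with $\|d\|\le\bar d$ and $\|d_y\|\le\bar d_y$. The plant trajectory satisfies $\|\dot x\|\le\ell_x$ almost everywhere.

**Assumption 2.** There are $L$, $a>0$ and $\kappa\ge0$ such that $F_\vartheta(\xi,t)\triangleq f(\xi,t)+\Phi(\xi,t)\vartheta-LC\xi$ satisfies

$$
(\xi-\zeta)^\top[F_\vartheta(\xi,s)-F_\vartheta(\zeta,t)]\le-a\|\xi-\zeta\|^2+\kappa|s-t|^2 \tag{2}
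$$

for all $\vartheta\in\Omega$, $\xi,\zeta\in\mathbb R^n$ and $s,t\ge0$.

**Assumption 3.** The regressor satisfies $\|\Phi\|\le\bar\Phi$ and

$$
\|\Phi(\xi,s)-\Phi(\zeta,t)\|\le\ell_\Phi(\|\xi-\zeta\|+|s-t|).
$$

The LMI of [1] provides $P\succ0$ and $L$ for which $F_\vartheta$ is contracting in the metric $P$ on the design domain [1, Lemma 1]. If its multiplier $\tau_2$ is zero, that LMI involves $\phi$ only through the OSL constant. The coordinates $P^{1/2}x$ are used throughout, so that $P=I$.

**Lemma 1.** Suppose (2) holds for $s=t$ with $2a$ in place of $a$, and $F_\vartheta$ is $\ell_t$-Lipschitz in time. Then Assumption 2 holds with $\kappa=\ell_t^2/(4a)$.

*Proof.* The left side of (2) is at most $-2a\|\xi-\zeta\|^2+\ell_t\|\xi-\zeta\||s-t|$. Apply Young's inequality. ∎

Regularity in time, such as a rate-limited input, is not required in [1]. Some restriction of this kind is unavoidable here. Adding $-\ell(\xi-x(t))$ to $f(\xi,t)$ preserves the OSL bound and, as $\ell\to\infty$, pins the observer to the trajectory whatever its parameter estimate.

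## III. Observer and Work Inequality

With $\tilde y=y-C\hat x$ and $\Psi=(C^\top)^\dagger\Phi$, the observer is

$$
\begin{aligned}
\dot{\hat x}&=f(\hat x,t)+\Phi(\hat x,t)\hat\theta+L\tilde y,\\
\dot{\hat\theta}&=\operatorname{Proj}\big(\hat\theta,\gamma\Psi(\hat x,t)^\top\tilde y\big),\qquad \gamma>0.
\end{aligned} \tag{3}
$$

This is the observer of [1] while its stack is being recorded, with a scalar adaptation gain. The estimate $\hat\theta$ starts in $\Omega$, and $\operatorname{Proj}$ projects onto the tangent cone of $\Omega$. Write

$$
e=x-\hat x,\qquad \tilde\theta=\theta-\hat\theta,\qquad z=\operatorname{col}(e,\tilde\theta),\qquad \bar m=\sup\|\Phi-C^\top\Psi\|.
$$

Exact matching means $\bar m=0$. The projection satisfies $\|\operatorname{Proj}(\hat\theta,b)\|\le\|b\|$ and $\tilde\theta^\top\operatorname{Proj}(\hat\theta,b)\ge\tilde\theta^\top b$.

A *window* is an interval $\mathcal I=[t_0,t_0+T]\subset[0,\infty)$, and $\|\cdot\|_2$ is the $L^2$ norm on it. Put $\delta=\bar d+\bar d_y$. The letters $c$ and $K$, with or without subscripts, denote positive constants that depend only on

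$$
a,\ \kappa,\ \ell_x,\ \bar\Phi,\ \ell_\Phi,\ \bar\theta,\ C,\ L,\ \gamma,\ T.
$$

They depend on neither the size of $f$ nor its Lipschitz constant.

**Definition 1.** The *work function* and the *work Gramian* are

$$
w(t)=\int_0^t\Phi(x(s),s)^\top\dot x(s)\,ds,\qquad
S_{\mathcal I}=\int_{\mathcal I}(w-w_{\mathcal I})(w-w_{\mathcal I})^\top dt,
$$

where $w_{\mathcal I}$ is the mean of $w$ on $\mathcal I$. The work is *persistently exciting* if there are $T,\sigma>0$ with $S_{\mathcal I}\succeq\sigma I_q$ on every window of length $T$.

Since $\|w-w_{\mathcal I}\|\le\bar\Phi\ell_xT$, any such level satisfies $\sigma\le K$. Also, $S_{\mathcal I}v=0$ holds exactly when the force $\Phi v$ is orthogonal to $\dot x$ almost everywhere on $\mathcal I$.

For $v\in\mathbb R^q$, set

$$
g(t)=\Phi(x(t),t)v,\qquad W(t)=v^\top(w(t)-w_{\mathcal I}).
$$

The function $g$ is Lipschitz with constant $\ell_g=\ell_\Phi(1+\ell_x)\|v\|$, and $\dot W=g^\top\dot x$. Therefore

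$$
\big|g(t)^\top(x(s)-x(t))-(W(s)-W(t))\big|\le\tfrac12\ell_g\ell_x|s-t|^2. \tag{4}
$$

The next lemma shows that the observer's dissipation inequality contains a further negative term in the parameter error.

**Lemma 2 (work inequality).** Under Assumptions 1–3, every solution of (3) satisfies, on every window and with $v=\tilde\theta(t_0)$,

$$
\|e(t_0+T)\|^2-\|e(t_0)\|^2+a\|e\|_2^2+c_1v^\top S_{\mathcal I}v
\le2\int_{\mathcal I}e^\top\Phi(\hat x,t)\tilde\theta\,dt+K\delta^2. \tag{5}
$$

*Proof.* Take $t_0=0$, and write $\hat\Phi=\Phi(\hat x,t)$ and $Q=\|W\|_2^2=v^\top S_{\mathcal I}v$. The update law, Assumption 3 and $\|v\|\le2\bar\theta$ give

$$
\sup_{\mathcal I}\|\tilde\theta-v\|+\|\hat\Phi\tilde\theta-g\|_2\le K(\|e\|_2+\bar d_y). \tag{6}
$$

The observer will be compared with a retimed copy of the plant trajectory. Let $\varepsilon>0$ satisfy $4\varepsilon\bar\theta\bar\Phi\ell_xT\le1$, so that $\varepsilon|W|\le1/2$ on $\mathcal I$. Since $W$ has mean zero, the map

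$$
s\mapsto s-\varepsilon\int_0^sW
$$

is an increasing $C^1$ diffeomorphism of $\mathcal I$. Denote its inverse by $\tau(t)=t+h(t)$. Then $h(0)=h(T)=0$ and

$$
h(t)=\varepsilon\int_0^{\tau(t)}W,\qquad \dot h=\frac{\varepsilon W(\tau)}{1-\varepsilon W(\tau)}.
$$

Cauchy–Schwarz and the substitution $dt=(1-\varepsilon W(s))\,ds$ yield

$$
H^2\triangleq\|h\|_2^2+\|\dot h\|_2^2\le(T^2+2)\varepsilon^2Q,\qquad
\int_{\mathcal I}[W(\tau(t))-W(t)]\,dt=-\varepsilon Q.
$$

By (4), the displacement $b(t)=x(\tau(t))-x(t)$ therefore satisfies

$$
\|b\|_2\le KH,\qquad \int_{\mathcal I}b^\top g\,dt\le-\varepsilon Q+KH^2. \tag{7}
$$

Let $E=x(\tau)-\hat x=e+b$. It equals $e$ at both ends of the window. Almost everywhere,

$$
\begin{aligned}
\dot E&=F_\theta(x(\tau),\tau)-F_\theta(\hat x,t)+\hat\Phi\tilde\theta+\varrho,\\
\varrho&=LCb+\dot h\,\dot x(\tau)+d(\tau)-Ld_y(t),
\end{aligned} \tag{8}
$$

and $\|\varrho\|_2\le K(H+\delta)$. Multiply (8) by $E^\top$, apply (2) and integrate:

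$$
\tfrac12\big(\|e(T)\|^2-\|e(0)\|^2\big)
\le-a\|E\|_2^2+\kappa H^2+\|E\|_2\|\varrho\|_2+\int_{\mathcal I}(e+b)^\top\hat\Phi\tilde\theta\,dt.
$$

By (6), (7) and $E=e+b$, the right side is at most

$$
-a\|e\|_2^2+\int_{\mathcal I}e^\top\hat\Phi\tilde\theta\,dt-\varepsilon Q+K(H+\delta)(\|e\|_2+H).
$$

The last term is at most $\frac a2\|e\|_2^2+K_1(H^2+\delta^2)$, where $K_1$ does not depend on $\varepsilon$. Decrease $\varepsilon$ until $K_1(T^2+2)\varepsilon\le1/2$. Then $K_1H^2\le\varepsilon Q/2$, and (5) follows with $c_1=\varepsilon$. ∎

## IV. Finite-Excitation Adaptive Law

The stack of [1] stores the pairs

$$
\mathcal Y_i=y(t_i)-y(t_i-\Delta)-\int_{t_i-\Delta}^{t_i}Cf(\hat x,t)\,dt,\qquad
\mathcal G_i=\int_{t_i-\Delta}^{t_i}C\Phi(\hat x,t)\,dt.
$$

Their residuals are $r_i=\mathcal Y_i-\mathcal G_i\theta$.

**Theorem 1.** Let Assumptions 1–3 hold, with any matching error. Suppose the stored intervals lie in a window with $S_{\mathcal I}\succeq\sigma I_q$, $\sigma>0$, and put $\bar e=\sup_{\mathcal I}\|e\|$. Then

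$$
\sup_{\mathcal I}\|\tilde\theta\|+\max_i\|r_i\|\le K\Big(\frac{\bar e}{\sigma}+\frac{\delta}{\sqrt\sigma}\Big). \tag{9}
$$

*Proof.* Inequalities (5) and (6) give $c_1\sigma\|v\|^2\le K\bar e\|v\|+K(\bar e+\delta)^2$. Solving for $\|v\|$, and using $\sigma\le K$ and (6), bounds $\tilde\theta$. Integrating $C\dot{\hat x}$ in (3) eliminates $f$ from the residual:

$$
r_i=\tilde y(t_i)-\tilde y(t_i-\Delta)+\int_{t_i-\Delta}^{t_i}C\big[L\tilde y-\Phi(\hat x,t)\tilde\theta\big]dt. \tag{10}
$$

The bound on $r_i$ follows. ∎

**Remark 1.** Lemma 2 and Theorem 1 use Assumptions 2 and 3 only on a set containing the plant and observer trajectories. The constant $\ell_\phi$ enters [1, Theorem 1] only through a bound on $\sum_i\mathcal G_i^\top r_i$. Under the present hypotheses, (9) removes it from that theorem without changing the algorithm.

The bound (9) involves the state error over the whole window, including the part caused by $\tilde\theta$. When the matching error is small, this part can be eliminated. Define

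$$
V=\|e\|^2+\gamma^{-1}\|\tilde\theta\|^2.
$$

**Lemma 3.** Under Assumptions 1–3, there is $c_0>0$ such that, if $\sigma>0$ and

$$
S_{\mathcal I}\succeq\sigma I_q,\qquad \bar m^2\le c_0\sigma, \tag{11}
$$

then

$$
V(t_0+T)-V(t_0)\le-\frac a2\|e\|_2^2-\frac{c_1\sigma}2\|\tilde\theta(t_0)\|^2+K\Big(\bar d^2+\frac{\bar d_y^2}{\sigma}\Big). \tag{12}
$$

*Proof.* The projection property gives $\gamma^{-1}\frac d{dt}\|\tilde\theta\|^2\le-2\tilde\theta^\top\Psi^\top(Ce+d_y)$. Integrate, add (5) and use (6):

$$
V(t_0+T)-V(t_0)+a\|e\|_2^2+c_1\sigma\|v\|^2
\le K\delta^2+K(\bar m\|e\|_2+\bar d_y)(\|v\|+\|e\|_2+\bar d_y).
$$

Let $D=a\|e\|_2^2+c_1\sigma\|v\|^2$. By (11) and $\sigma\le K$,

$$
K\bar m\|e\|_2(\|v\|+\|e\|_2)\le K\sqrt{c_0}\,D,
$$

which is at most $D/4$ for small $c_0$. By Young's inequality and $\bar m\le\bar\Phi$, the remaining terms are at most $D/4+K(\bar d^2+\bar d_y^2/\sigma)$. ∎

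Consider the following *replay law*, which stores the input and output signals on one window. Fix a state estimate $\hat x_0$ for time $t_0$ and a starting value $\hat\theta_0\in\Omega$. Given $\hat\theta_k$, run (3) over the recorded window from $(\hat x_0,\hat\theta_k)$, and let $\hat\theta_{k+1}$ be the final parameter estimate.

**Theorem 2.** Under Assumptions 1–3 and (11), with $e_0=x(t_0)-\hat x_0$,

$$
\|\theta-\hat\theta_k\|\le e^{-c\sigma k}\|\theta-\hat\theta_0\|
+K\Big(\frac{\|e_0\|+\bar d}{\sqrt\sigma}+\frac{\bar d_y}{\sigma}\Big). \tag{13}
$$

*Proof.* Dropping the final state error and the term $\|e\|_2^2$ from (12) gives

$$
\|\theta-\hat\theta_{k+1}\|^2\le(1-2c\sigma)\|\theta-\hat\theta_k\|^2+K\big(\|e_0\|^2+\bar d^2+\bar d_y^2/\sigma\big),
$$

where $c$ is small enough that $2c\sigma<1$. Sum the geometric series and take square roots. ∎

**Remark 2.** Neither adaptive law needs to know $\sigma$. If $d_y=0$, the level can be estimated from the Gramian $\hat S_{\mathcal I}$ of the measured signal $\hat w=\int\Psi(\hat x,t)^\top dy$. Indeed $\|\dot w-\dot{\hat w}\|\le\ell_x(\ell_\Phi\bar e+\bar m)$, and subtracting the mean is a contraction in $L^2$. Hence

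$$
\big|\lambda_{\min}(S_{\mathcal I})^{1/2}-\lambda_{\min}(\hat S_{\mathcal I})^{1/2}\big|\le T^{3/2}\ell_x(\ell_\Phi\bar e+\bar m).
$$

This is the counterpart of the perturbation bound in [1, Lemma 3].

## V. Stability Analysis

**Theorem 3.** Let Assumptions 1–3 hold, and let (11) hold with the same $\sigma>0$ on every window of length $T$. Then, for all $t\ge t_0\ge0$, the observer (3) satisfies

$$
\|z(t)\|\le Ke^{-c\sigma(t-t_0)}\|z(t_0)\|+K\Big(\frac{\bar d}{\sqrt\sigma}+\frac{\bar d_y}{\sigma}\Big). \tag{14}
$$

*Proof.* Inequality (2) with $s=t$ gives $\dot V\le K(V+\delta^2)$. Thus

$$
V(t)\le K(V(s)+\delta^2)\qquad\text{for }0\le t-s\le T. \tag{15}
$$

Averaging over $s\in\mathcal I$ and using (6),

$$
V(t_0+T)\le K\big(\|e\|_2^2+\|\tilde\theta(t_0)\|^2+\delta^2\big).
$$

Together with (12) and $\sigma\le K$, this yields

$$
(1+c\sigma)V(t_0+T)\le V(t_0)+K(\bar d^2+\bar d_y^2/\sigma).
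$$

Iterate over consecutive windows, and use (15) between their endpoints. ∎

**Remark 3.** The proofs so far do not use continuity of $f$. Theorems 1–3 therefore hold for all absolutely continuous solutions when $f$ is set-valued and (2) holds for all its values. In that case $\mathcal Y_i$ is formed with the value selected by the observer. Monotone dry-friction terms are admissible in this way.

For the converse, fix a trajectory with $d=0$, $d_y=0$ and $\theta$ in the interior of $\Omega$.

**Definition 2.** A *stiffening on an interval $\mathcal J$* is a globally Lipschitz map $\mathcal N:\mathbb R^n\times\mathbb R\to\mathbb R^n$ such that $\mathcal N(x(t),t)=0$ for $t\in\mathcal J$ and, everywhere,

$$
(\xi-\zeta)^\top[\mathcal N(\xi,s)-\mathcal N(\zeta,t)]\ge-|s-t|^2.
$$

The stiffened plant and its observer both use $f-\mathcal N$ in place of $f$.

On $\mathcal J$, a stiffening preserves the trajectory, the output and the true-state regressor. It is monotone in the state, so it does not increase the OSL constant. Assumption 2 still holds with the same $a$ and $L$, and with $\kappa+1$. Theorems 1–3 are therefore uniform over stiffenings.

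**Lemma 4.** Let $\mathcal D\subset\mathbb R^n\times\mathbb R^j\times\mathbb R^n$ be a nonempty set of triples $(\xi,s,\psi)$, any two of which satisfy

$$
(\xi-\xi')^\top(\psi-\psi')\ge-\|s-s'\|^2. \tag{16}
$$

For each $\lambda>0$ there is a globally Lipschitz map $\mathcal M:\mathbb R^n\times\mathbb R^j\to\mathbb R^n$ whose graph satisfies (16), with $\mathcal M(\xi+\lambda\psi,s)=\psi$ on $\mathcal D$. Moreover, for every triple in $\mathcal D$ and all $\zeta,\chi\in\mathbb R^n$,

$$
\chi^\top[\psi-\mathcal M(\zeta+\chi,s)]\le\frac{\|\xi+\lambda\psi-\zeta\|^2}{4\lambda}. \tag{17}
$$

*Proof.* Give $\mathbb R^n\times\mathbb R^j$ the Euclidean norm $(\|\zeta\|^2+4\lambda\|s\|^2)^{1/2}$. By (16), the map $R(\xi+\lambda\psi,s)=\xi-\lambda\psi$ is well defined and 1-Lipschitz. Kirszbraun's theorem [14] states that a 1-Lipschitz map from a subset of one Euclidean space into another has a 1-Lipschitz extension to the whole space.

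Extend $R$ and set $\mathcal M(\zeta,s)=(\zeta-R(\zeta,s))/(2\lambda)$. The Lipschitz inequality for $R$ becomes

$$
(\zeta-\zeta')^\top(\mathcal M-\mathcal M')\ge\lambda\|\mathcal M-\mathcal M'\|^2-\|s-s'\|^2,
$$

where $\mathcal M'=\mathcal M(\zeta',s')$. This implies (16) for the graph. For (17), put $r=\xi+\lambda\psi-\zeta$ and $b=\mathcal M(\zeta+\chi,s)-\psi$. Then $(\chi-r)^\top b\ge\lambda\|b\|^2$, so $\chi^\top b\ge-\|r\|^2/(4\lambda)$. ∎

**Theorem 4.** Let Assumptions 1–3 hold, with $d=0$, $d_y=0$ and $\theta$ in the interior of $\Omega$. There is $v_0>0$, independent of the window length, with the following properties.

(a) Suppose $S_{\mathcal I}v=0$ and $\|v\|=v_0$. For every $\eta\in(0,1]$ there is a stiffening on $\mathcal I$ whose observer, started at $(x(t_0),\theta+v)$, satisfies

$$
\|e\|+\|\hat\theta-\theta-v\|\le K\sqrt\eta\qquad\text{on }\mathcal I. \tag{18}
$$

(b) Suppose the work is not persistently exciting. For every $T>0$ and $\eta\in(0,1]$, the same conclusion holds for some window of length $T$, some $v$ with $\|v\|=v_0$, and some stiffening on $[0,\infty)$.

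(c) In both cases, the stiffened plant with parameter $\theta+v$ and initial state $x(t_0)$ produces the same output on $\mathcal I$ as with $\theta$, under a disturbance and a measurement noise of size at most $K\sqrt\eta$.

*Proof.* Choose $v_0$ so that $\|v\|\le v_0$ implies

$$
\theta+v\in\Omega,\qquad \ell_g(\ell_x+\ell_g)\le1,\qquad \bar\Phi\|v\|\max\{1,\ell_x\}\le1.
$$

Take $\mathcal J=\mathcal I$ in case (a) and $\mathcal J=[0,\infty)$ in case (b). In both cases it can be arranged that

$$
|W(t)-W(s)|\le\eta^3\qquad\text{for }t\in\mathcal I,\ s\in\mathcal J,\ |t-s|\le1. \tag{19}
$$

In case (a), $W$ vanishes on $\mathcal I$. In case (b), there are windows of length $T+2$ and vectors of norm $v_0$ for which $W$ is arbitrarily small in $L^2$. These functions $W$ have a common Lipschitz constant, so they also tend to zero uniformly. Take $\mathcal I$ to be the middle part of such a window.

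Let $\psi(t)$ be $g(t)$ minus its projection onto the centered ball of radius $\eta$. Then $\psi$ is $\ell_g$-Lipschitz, $\|\psi\|\le\|g\|\le1$ and $\|g-\psi\|\le\eta$. Define

$$
\mathcal D=\{(x(s),s,0):s\in\mathcal J\}\cup\{(x(t)+\eta g(t),t,\psi(t)):t\in\mathcal I\}.
$$

Condition (16) is immediate for two points of the first family. For two points of the second, it follows from $\ell_g(\ell_x+\ell_g)\le1$.

For a mixed pair, only the case $\psi(t)\ne0$ needs attention. Then $\|g(t)\|>\eta$, and $\psi(t)$ is $g(t)$ times a factor in $(0,1]$. It thus suffices to show

$$
g(t)^\top(x(t)-x(s))+\eta\|g(t)\|^2\ge-|t-s|^2.
$$

For $|t-s|\le1$ this follows from (4), (19) and $\eta\|g(t)\|^2\ge\eta^3$. For $|t-s|>1$ it follows from $\ell_x\|g\|\le1$.

Lemma 4 with $\lambda=\eta$ now provides a stiffening $\mathcal N=\mathcal M$ on $\mathcal J$. Taking $\zeta=x(t)$ in (17) gives

$$
\chi^\top[g(t)-\mathcal N(x(t)+\chi,t)]\le\eta\|\chi\|+\eta,\qquad t\in\mathcal I. \tag{20}
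$$

For the stiffened observer put $\chi=\hat x-x$ and $\vartheta=\hat\theta-\theta-v$. Both vanish at $t_0$. Also $\|\dot\vartheta\|\le K\|\chi\|$ and

$$
\dot\chi=F_{\theta+v}(\hat x,t)-F_{\theta+v}(x,t)+g-\mathcal N(\hat x,t)+\Phi(\hat x,t)\vartheta.
$$

By (2) and (20),

$$
\frac d{dt}\big(\|\chi\|^2+\|\vartheta\|^2\big)\le K\big(\|\chi\|^2+\|\vartheta\|^2+\eta\big). \tag{21}
$$

Gronwall's inequality gives (18).

The same estimate holds when $\hat\theta$ is held at $\theta+v$. Then $\hat x$ solves the stiffened plant equation with parameter $\theta+v$ and disturbance $LC(x-\hat x)$. With measurement noise $C(x-\hat x)$, its output is $Cx$. This proves (c). ∎

In case (a), (10) gives $r_i=\mathcal G_iv+O(\sqrt\eta)$. If the true-state information matrix of [1] is positive definite, some residual therefore stays away from zero while $\bar e\to0$. Classical finite excitation thus permits no stiffness-independent residual bound that vanishes with $\bar e$. By (c), every estimator based on that window errs by at least $v_0/2$ for one of the two parameters, even if it knows $\mathcal N$ and the initial state.

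Call the observer *uniformly convergent* over a family of plants if a single estimate $\|z(t)\|\le Me^{-\beta(t-t_0)}\|z(t_0)\|$, with $\beta>0$, holds for all members, initial times and initial estimates.

**Corollary 1.** Under the hypotheses of Theorem 4 and exact matching, the observer is uniformly convergent over all stiffenings on $[0,\infty)$ if and only if the work is persistently exciting.

*Proof.* Sufficiency is Theorem 3. For necessity, choose $T$ with $Me^{-\beta T}\le1/2$, and apply Theorem 4(b) with small $\eta$. ∎

These stiffenings depend explicitly on time. A term $\phi(x,u)$ is more restricted, because the trajectory may return near a point that it has already visited. For quasi-periodic motion this effect can be determined exactly.

Let $f$ and $\Phi$ depend on time only through $u$, and suppose

$$
x(t)=X(\omega t),\qquad u(t)=U(\omega t).
$$

Here $\omega\in\mathbb R^k$ has rationally independent entries, and $(X,U)$ is a $C^2$ embedding of the torus $\mathbb T^k$. Assume that $f(\xi,u)$ is continuous, and that Assumptions 2 and 3 hold with inputs $u,u'\in U(\mathbb T^k)$ in place of $s,t$. A *time-invariant stiffening* is a globally Lipschitz map $\mathcal N(\xi,u)$ with $\mathcal N(X,U)=0$ and

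$$
(\xi-\zeta)^\top[\mathcal N(\xi,u)-\mathcal N(\zeta,u')]\ge-\tfrac a2\|\xi-\zeta\|^2-\|u-u'\|^2.
$$

It may thus consume half of the dissipation margin. Put $B(\alpha)=DX(\alpha)^\top\Phi(X(\alpha),U(\alpha))$.

**Theorem 5.** In this setting, let $d=0$, $d_y=0$, $\bar m=0$, and let $\theta$ be in the interior of $\Omega$. The observer is uniformly convergent over all time-invariant stiffenings if and only if

$$
S_\infty\triangleq\int_{\mathbb T^k}B^\top B\,d\alpha\succ0.
$$

*Proof.* In this proof, constants may also depend on $X$, $U$ and $\omega$, but not on $\mathcal N$.

*Sufficiency.* Every stiffened plant satisfies the input form of (2) with constants $a/2$ and $\kappa+1$. By density of the orbit, $DX\,\omega=f(X,U)+\Phi(X,U)\theta$ on the whole torus.

Let $\varphi(t)=\sin^2(\pi(t-t_0)/T)$, which is at least $1/2$ on the middle half of the window. By Weyl's equidistribution theorem, time averages of a continuous function along $\omega t$ converge to its mean, uniformly in the starting point. Hence $T$ can be fixed so that

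$$
\int_{\mathcal I}\varphi(t)\,B(\omega t)^\top B(\omega t)\,dt\succeq I_q\qquad\text{for all }t_0.
$$

Repeat the proof of Lemma 2 with

$$
h=-\varepsilon\varphi B(\omega t)v,\qquad b=X(\omega t+h)-X(\omega t),\qquad Q=\|v\|^2.
$$

The shift $h$ vanishes at both endpoints, and $H^2\le K\varepsilon^2Q$ because $B$ is Lipschitz. The expansion $b=DX\,h+O(\|h\|^2)$ gives (7).

Equation (8) holds with $(X,U)(\omega t+h)$ in place of $(x(\tau),\tau)$, and with $DX(\omega t+h)\dot h$ in place of $\dot h\,\dot x(\tau)$. The two inputs compared in (2) differ by at most $K\|h\|$. Thus (5) holds with $I_q$ in place of $S_{\mathcal I}$ and $a/2$ in place of $a$. The proofs of Lemma 3 and Theorem 3 then apply with $\sigma=1$.

*Necessity.* Let $S_\infty v=0$ with $v\neq0$. Then $g=\Phi(X,U)v$ satisfies $DX^\top g=0$ everywhere. Use primes for values at a second point $\alpha'$. Taylor's formula and the bi-Lipschitz property of the embedding give

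$$
|g^\top(X-X')|\le K\|v\|\operatorname{dist}(\alpha,\alpha')^2\le K\|v\|\big(\|X-X'\|^2+\|U-U'\|^2\big).
$$

Put $\rho=a/2$. By this bound, $v$ can be fixed so small that $\theta+v\in\Omega$ and the triples

$$
\big((1-\lambda\rho)X,\ U,\ \rho X+\iota g\big),\qquad \alpha\in\mathbb T^k,\quad\iota\in\{0,1\},
$$

satisfy (16) for every $\lambda\in(0,1/a]$.

Take $\mathcal M$ from Lemma 4 and set $\mathcal N(\xi,u)=\mathcal M(\xi,u)-\rho\xi$. Since $\mathcal M(X,U)=\rho X$, this is a time-invariant stiffening. Inequality (17) with $\iota=1$ and $\zeta=X$ gives

$$
\chi^\top[g-\mathcal N(X+\chi,U)]\le\rho\|\chi\|^2+\lambda\|g\|^2/4.
$$

So (21) and (18) hold on any window, with $\lambda$ in place of $\eta$. Letting $\lambda\to0$ on a long window excludes uniform convergence. ∎

For a periodic orbit, the condition is again work excitation. With more frequencies, work along any tangent direction of the torus counts. If $DX$ has rank $n$ on a dense set, the condition reduces to classical PE, $\int\Phi^\top\Phi\,d\alpha\succ0$.

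## VI. Examples and Discussion

The examples are solved in closed form. They use $q=1$, $L=0$, $\gamma=\bar\theta=1$, $T=2\pi$ and the reference parameter $\theta=0$.

**Classical excitation without work.** Let $C=I_2$, $x(t)=\Phi(t)=(\cos t,\sin t)^\top$ and $f(\xi,t)=-\xi+x(t)+\dot x(t)$. The regressor is PE, and every $\mathcal G_i$ with $0<\Delta<2\pi$ is nonzero. Yet $w\equiv0$, so Theorem 4 applies although the full state is measured.

**The rate and the factor $1/\sigma$.** For $0<\mu\le1/2$, let $C=I_2$ and

$$
f=-J\xi+\begin{bmatrix}\cos t+\sin t\\0\end{bmatrix},\qquad
J=\begin{bmatrix}1&\mu^{-1}\\0&\mu^{-2}\end{bmatrix},\qquad
\Phi=\begin{bmatrix}\mu\\1\end{bmatrix}.
$$

Since $\xi^\top J\xi\ge\|\xi\|^2/2$, Assumption 2 holds with $a=1/4$ and $\kappa=2$ for every $\mu$. The trajectory $x=(\sin t,0)^\top$ has $\sigma=\pi\mu^2$.

For $\theta=1$, the plant has the solution $x+(0,\mu^2)^\top$. Noise of size $\sigma/\pi$ thus hides a unit parameter change. No estimator can improve the order $\bar d_y/\sigma$ in (13) and (14).

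While the projection is inactive, the noise-free error system has the solutions $\tilde\theta=\tilde\theta(0)e^{-\lambda t}$, $e=(J-\lambda I)^{-1}\Phi\tilde\theta$, where

$$
\lambda=\Phi^\top(J-\lambda I)^{-1}\Phi=\mu^2\,\frac{1-\lambda\mu^2/(1-\lambda)}{1-\lambda\mu^2}.
$$

Comparing the two sides at $0$ and at $\mu^2$ shows that there is a root in $(0,\mu^2)$. The rate of (3) is therefore at most $\sigma/\pi$. Along this solution $\|e\|\le2\mu^2|\tilde\theta|$, while (10) gives $\|r_i\|\to\Delta|\tilde\theta(0)|$ as $\mu\to0$. The order $\bar e/\sigma$ in (9) is also attained.

**The disturbance, initial-state and matching terms.** Let $n=3$, $y=(x_1,x_2)^\top$, $\ell\ge1$ and

$$
f=(-\xi_1+\xi_3+\cos t+\sin t,\ -\ell\xi_2,\ -\xi_3)^\top,\qquad x=(\sin t,0,0)^\top.
$$

Again $a=1/4$ and $\kappa=2$. Each row below gives a solution $x'$ for $\theta=1$ under a disturbance $d'$.

| $\Phi^\top$ | $(x'-x)^\top$ | $d'^\top$ | Source of the ambiguity |
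|---|---|---|---|
| $(\mu,1,0)$ | $(0,1/\ell,0)$ | $(-\mu,0,0)$ | $\bar d=\mu$ |
| $(\mu e^{-t},1,0)$ | $(0,1/\ell,-\mu e^{-t})$ | $0$ | hidden initial error $\mu$ |
| $(\mu,1,-\mu)$ | $(0,1/\ell,-\mu)$ | $0$ | $\bar m=\mu$ |

In each row, $\sigma$ on $[0,2\pi]$ is a fixed positive multiple of $\mu^2$. The two outputs differ by $1/\ell$, which can be made arbitrarily small.

The first two rows show that no estimator can improve the orders $\bar d/\sqrt\sigma$ and $\|e_0\|/\sqrt\sigma$. In the third row, $\bar m^2=\sigma/\pi$ on every window, and (14) cannot hold uniformly in $\ell$. The matching condition of Theorem 3 is therefore sharp up to the value of $c_0$.

## VII. Conclusion

For OSL systems satisfying Assumptions 1–3, the work Gramian replaces the two-sided Lipschitz constant in parameter estimation. It controls the history-stack residual without output matching, and it gives stiffness-independent convergence when the matching error is small. Under exact matching, persistent work excitation is necessary and sufficient for uniformity over time-dependent stiffenings. For time-invariant stiffenings, the exact condition was found for quasi-periodic motion on an embedded torus. General recurrent motion is not settled here.
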